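# THE GENERALIZED THEOREM OF THE MAXIMUM UNDER RISK

Claude

*Autonomous unpublished manuscript*

This paper asks what remains of the generalized maximum theorem of Ausubel and Deneckere when its hypothesis holds state by state and the agent maximizes an expectation. For bounded objectives, a fixed compact convex choice set in $\mathbb R^d$ and a compact metric parameter space, it determines to within one the number of states needed to produce a given expected objective. It identifies exactly the expected objectives that arise from geometric and from nondiscrete distributions. It also gives a sharp maximum theorem for discrete risk, and a game whose payoffs satisfy the hypothesis but which has no mixed $\epsilon$-equilibrium for small $\epsilon$.

## 1. Introduction.

Economic agents usually choose before they learn the state of the world. A seller sets a price without knowing demand, and a player moves without seeing how her opponent has randomized. Berge's (1963) Theorem of the Maximum accommodates this at no cost, since an average of uniformly bounded continuous objectives is continuous.

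For discontinuous objectives, Ausubel and Deneckere (1990) give a geometric criterion. Let $\tilde G(\lambda)$ be the *completed graph* of $f(\cdot,\lambda)$, obtained by closing the graph and filling in its vertical gaps. The case of their Theorem 3 that concerns us is the following.

**Generalized Theorem of the Maximum** (Ausubel and Deneckere, 1990): *Let $X$ and $\Lambda$ be compact metric spaces, and let $f:X\times\Lambda\to\mathbb R$ be bounded and u.s.c. in $x$. If $\tilde G(\cdot)$ is continuous in the Vietoris topology, then the value $M(\lambda)=\max_x f(x,\lambda)$ is continuous and the set of maximizers $m(\lambda)$ is u.h.c.*

Call such an objective *admissible*. A single coin toss can destroy the conclusion. For $x\in[-1,1]$ and $\lambda\in[0,1/2]$, the indicators of $\{x\le-\lambda\}$ and of $\{x\ge\lambda\}$ are both admissible. Their average has value $1$ at $\lambda=0$ and value $1/2$ elsewhere. We therefore ask which functions $F$ are expectations of admissible objectives, and what can still be said about their maxima.

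The answer depends on two measures of discontinuity. Let $j_F$ be the amount by which $F$ can fall under arbitrarily small changes in the choice. Let $J_F$ be the amount by which it can fall when the parameter also changes. Take $X$ to be a compact convex subset of $\mathbb R^d$ with nonempty interior, and $F$ to be bounded and u.s.c. With the objectives bounded uniformly across states, we prove the following.

- With $n$ states, $J_F\le n\,j_F$ is necessary and $J_F\le(n-1)\,j_F$ is sufficient. Neither constant can be improved. If $F$ has no "spikes," in a sense defined below, the necessary condition is also sufficient.
- With probabilities proportional to $1,\delta,\delta^2,\dots$, the exact condition is $J_F\le j_F\log(C/j_F)/\log(1/\delta)$ for some constant $C$.
- With a nondiscrete distribution, every $F$ occurs.

We then show that, under discrete risk, the maximum theorem can fail only where every maximizer is a spike, as $x=0$ is in the example.

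Leininger (1984), Tian and Zhou (1995) and Cotrina, Fierro and López (2026) extend the maximum theorem through hypotheses on the function being maximized, which here would be $F$ itself. It is well known that such hypotheses need not survive addition; see Rockafellar and Wets (1998, Chapter 7). Feinberg, Kasyanov and Royset (2022) give sufficient conditions for the variational convergence of expectations. They assume either a limit inequality for the expectation on a dense set, or one sequence of approximating choices that serves almost every state. We let the discontinuities move independently across states and describe the expectations that result.

The closest decomposition result we know is that of Maliszewski (1994–95), who writes u.s.c. functions of one real variable as sums of two u.s.c. quasi-continuous functions. Without a parameter, then, two summands suffice. With a parameter, any number may be needed.

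Section 2 proves the characterizations. Section 3 gives the maximum theorem under risk. Section 4 concludes with an application to games.

## 2. The Main Theorems.

Throughout, $X\subset\mathbb R^d$ is compact and convex with nonempty interior, $\Lambda$ is a compact metric space, and $Z=X\times\Lambda$. An ***objective*** is a bounded u.s.c. function on $Z$. Requiring joint upper semicontinuity loses nothing, since Ausubel and Deneckere derive it from their hypothesis.

For an objective $f$, define
$$\underline f(x,\lambda)=\liminf_{x'\to x}f(x',\lambda),\qquad f_*(z)=\liminf_{z'\to z}f(z'),\qquad f^\circ(x,\lambda)=\limsup_{x'\to x}\underline f(x',\lambda),$$
where the limits include the point itself. Then $f_*\le\underline f\le f^\circ\le f$, and $f_*$ is the largest l.s.c. minorant of $f$. The two jumps are
$$j_f=f-\underline f,\qquad J_f=f-f_*.$$
Note that $J_f$ is u.s.c. By Baire's theorem, the continuity points of $f(\cdot,\lambda)$, which are the zeros of $j_f(\cdot,\lambda)$, are dense in $X$.

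A point $z$ is a ***spike*** of $f$ if $f^\circ(z)<f(z)$. When $d=1$, a point at which $f(\cdot,\lambda)$ is continuous from one side is not a spike. Having no spikes is the same as being quasi-continuous in $x$.

The completed graph is
$$\tilde G(\lambda)=\{(x,y):\underline f(x,\lambda)\le y\le f(x,\lambda)\}.$$
Call $f$ ***upper admissible*** if $\tilde G$ is u.h.c., and ***lower admissible*** if $\tilde G$ is l.h.c. It is admissible when both hold.

Finally, call $f$ ***secure*** if, for every $(x,\lambda)$ and $\epsilon>0$, some $x'$ with $|x'-x|<\epsilon$ satisfies $f(x',\lambda')>f(x,\lambda)-\epsilon$ for all $\lambda'$ near $\lambda$. This is a local form of Reny's (1999) payoff security.

**Lemma 1:** *Let $f$ be an objective.*

*(a) $f$ is upper admissible if and only if $j_f=J_f$.*

*(b) If $f$ is secure, it is lower admissible.*

*(c) If $f$ is upper admissible and has no spikes, it is admissible.*

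**Proof:** (a) The values of $\tilde G$ are closed subsets of a fixed compact set, so $\tilde G$ is u.h.c. exactly when its graph is closed. Since $f$ is u.s.c., this holds exactly when $\underline f$ is l.s.c. on $Z$, that is, when $\underline f=f_*$.

(b) Let $(x,y)\in\tilde G(\lambda)$, and let $B$ be the open $\epsilon$-ball about $x$ in $X$. By security and upper semicontinuity, there are $x',x''\in B$ with $f(x',\lambda')>y-\epsilon$ and $f(x'',\lambda')<y+\epsilon$ for all $\lambda'$ near $\lambda$. Suppose $\tilde G(\lambda')$ missed $B\times[y-\epsilon,y+\epsilon]$ for such a $\lambda'$. Then $B$ would be covered by the disjoint open sets $\{f(\cdot,\lambda')<y-\epsilon\}$ and $\{\underline f(\cdot,\lambda')>y+\epsilon\}$. The first omits $x'$ and the second omits $x''$, contradicting the connectedness of $B$.

(c) There are points $x'$ arbitrarily near $x$ with $f_*(x',\lambda)=\underline f(x',\lambda)>f(x,\lambda)-\epsilon$. Hence $f$ is secure. Q.E.D.

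The next lemma is the main step. It divides $F$ into summands whose jumps are prescribed functions $\omega_i$. Its proof uses the insertion theorem (Tong, 1952): on a metric space, if a u.s.c. function lies weakly below an l.s.c. function, some continuous function lies weakly between them.

**Lemma 2:** *Let $F$ be an objective and $(c_i)$ a finite or infinite summable sequence of positive numbers. Let $\omega_i:Z\to[0,c_i]$ be u.s.c. functions such that $\omega_i\le j_F$ for every $i$ and $L=F-\sum_i\omega_i$ is l.s.c. Then $F=\sum_i g_i$, where the $g_i$ are upper admissible objectives with $|g_i|\le Kc_i$ for some constant $K$. If also $L+\omega_i\le F^\circ$ for every $i$, the $g_i$ can be chosen without spikes, and hence admissible.*

**Proof:** Fix $K\ge1$ with $K\sum c_k\ge\sup|F|+\sup|L|$. A *bracket* is a family of continuous functions $a_k,b_k:Z\to[-Kc_k,Kc_k]$ such that
$$b_k-a_k\ge\omega_k,\qquad \sum a_k\le L,\qquad \sum b_k\ge F.$$
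We start from $a_k=-Kc_k$, $b_k=Kc_k$, and shrink the bracket in stages. All series below converge uniformly.

*Step 1: The tasks.* For each $i$ and each rational $q$,
$$\{F-\omega_i<q\}=\bigcup_{r\in\mathbb Q}\big(\{F<q+r\}\cap\{\omega_i\ge r\}\big),$$
$$\{L+\omega_i>q\}=\bigcup_{r\in\mathbb Q}\big(\{L>q-r\}\cap\{\omega_i\ge r\}\big).$$
Each term is the intersection of an open set and a closed set. Both sets are therefore countable unions of compact sets $Q$, and we fix such representations.

Call $(i,q,Q)$ a *low task* if $Q$ comes from the first set, and a *high task* if it comes from the second. High tasks are used only under the additional hypothesis. List the tasks so that each occurs infinitely often.

*Step 2: Witnesses.* At stage $N$, let $(a_k,b_k)$ be the current bracket and $(i,q,Q)$ the current task. Choose $\rho\in(0,1/N]$ so that
$$\sum_k\big(|a_k(z)-a_k(z')|+|b_k(z)-b_k(z')|\big)<1/N$$
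whenever $z=(x,\lambda)$, $z'=(x',\lambda)$ and $|x-x'|<\rho$. Call such a $z'$ a *neighbor* of $z$. Neighbors have the same parameter. Let $W$ be the open set $\{F<q\}$ for a low task, and the open set $\{L>q\}$ for a high task.

Every $z\in Q$ has a neighbor in $W$ at which all $\omega_k$ vanish. For a low task, $\underline F(z)\le F(z)-\omega_i(z)<q$, so $F(\cdot,\lambda)<q$ on a nonempty open subset of $X$ within $\rho$ of $x$. For a high task, $F^\circ(z)>q$, so $F(\cdot,\lambda)>q$ on such a set. In either case the set contains a zero of $j_F(\cdot,\lambda)$. There all $\omega_k$ vanish and $L=F$.

Fix, once for all stages, continuous functions $\omega_k^n\downarrow\omega_k$ with $\omega_k^n\le c_k$. Let $U_n$ be the set of points having a neighbor in $W\cap\{\sum_k\omega_k^n<1/N\}$. The sets $U_n$ are open, increase with $n$, and cover $Q$. Choose $n\ge N$ with $Q\subset U_n$, and put
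$$w_k=\min\{\omega_k^n,\ b_k-a_k\}.$$
Then $\omega_k\le w_k\le\omega_k^N$. Every $z\in Q$ has a *witness*, meaning a neighbor $z'\in W$ with $\sum_k w_k(z')<1/N$.

*Step 3: The new bracket.* By the insertion theorem there is a continuous $h$ with
$$\max\Big\{\sum a_k,\ F-\sum w_k\Big\}\le h\le\min\Big\{L,\ \sum(b_k-w_k)\Big\}.$$
Indeed, the left side is u.s.c. and the right side is l.s.c. The four required comparisons follow from the bracket inequalities and from $\omega_k\le w_k\le b_k-a_k$.

We split $h$ into continuous summands $a_k'\in[a_k,b_k-w_k]$, making the $i$th as small or as large as possible:
$$a_i'=\begin{cases}\max\{a_i,\ h-\sum_{k\ne i}(b_k-w_k)\}&\text{for a low task,}\\[2pt] \min\{b_i-w_i,\ h-\sum_{k\ne i}a_k\}&\text{for a high task.}\end{cases}$$
Put $r_k=b_k-w_k-a_k$. In both cases the remainder $T=h-a_i'-\sum_{k\ne i}a_k$ lies in $[0,\sum_{k\ne i}r_k]$. Distribute it in order of index, by setting
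$$a_k'=a_k+\min\Big\{r_k,\ \max\Big\{0,\ T-\sum_{l<k,\ l\ne i}r_l\Big\}\Big\}\qquad(k\ne i).$$
Let $b_k'=a_k'+w_k$ for all $k$. Since $\sum a_k'=h\le L$ and $\sum b_k'=h+\sum w_k\ge F$, this is a bracket. It lies inside the old one.

*Step 4: The limit.* As $N\to\infty$, $a_k$ increases to an l.s.c. function $\ell_k$, and $b_k$ decreases to a u.s.c. function $g_k$. Moreover $g_k-\ell_k=\omega_k$. Thus $\sum\ell_k\le L$, $\sum g_k\ge F$ and $\sum(g_k-\ell_k)=F-L$. It follows that $\sum\ell_k=L$ and $\sum g_k=F$.

Fix $z$, $i$ and a rational $q>F(z)-\omega_i(z)$. Infinitely many stages $N$ treat a low task $(i,q,Q)$ with $z\in Q$. At such a stage, a witness $z'$ satisfies $h(z')\le F(z')<q$. Hence
$$\begin{aligned}g_i(z')\le b_i'(z')&\le\max\Big\{a_i(z'),\ q-\sum_{k\ne i}b_k(z')\Big\}+\frac1N\\&\le\max\Big\{a_i(z),\ q-\sum_{k\ne i}b_k(z)\Big\}+\frac2N\\&\le\max\{\ell_i(z),\ q-F(z)+g_i(z)\}+\frac2N.\end{aligned}$$
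Let $N\to\infty$, and then let $q\downarrow F(z)-\omega_i(z)$. This gives $\underline{g_i}\le\ell_i$. But $\ell_i$ is an l.s.c. minorant of $g_i$, so $\underline{g_i}=(g_i)_*=\ell_i$. By Lemma 1(a), $g_i$ is upper admissible.

Under the additional hypothesis, take a rational $q<L(z)+\omega_i(z)$ and a stage that treats a high task $(i,q,Q)$ with $z\in Q$. A witness satisfies $h(z')\ge F(z')-1/N>q-1/N$. Hence
$$\begin{aligned}\ell_i(z')\ge a_i'(z')&\ge\min\Big\{b_i(z),\ q-\sum_{k\ne i}a_k(z)\Big\}-\frac2N\\&\ge\min\{g_i(z),\ q-L(z)+\ell_i(z)\}-\frac2N.\end{aligned}$$
Let $N\to\infty$, and then let $q\uparrow L(z)+\omega_i(z)$. Since $\ell_i=\underline{g_i}$, we obtain $g_i^\circ(z)\ge g_i(z)$. Thus $g_i$ has no spikes. Q.E.D.

Now let $P$ be a Borel probability on a Polish space of states. We call $F$ a ***$P$-average*** of objectives of a given class if
$$F(z)=\int f_s(z)\,dP(s),$$
where every $f_s$ is in the class and $(z,s)\mapsto f_s(z)$ is bounded and Borel. By Fatou's lemma, $F$ is then an objective. We call $P$ *discrete* if it is carried by finitely or countably many points.

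**Theorem 1:** *Let $P$ be discrete, with at least two atoms and with masses $p_1\ge p_2\ge\cdots>0$. Let $F$ be an objective.*

*(a) $F$ is always a $P$-average of lower admissible objectives.*

*(b) $F$ is a $P$-average of upper admissible objectives if and only if, for some $C>0$,*
$$J_F\le\sum_{i\ge1}\min\{Cp_i,\ j_F\}\quad\text{on }Z.\tag{1}$$

*(c) $F$ is a $P$-average of admissible objectives if (1) holds and $F$ has no spikes, or if (1) holds with the term $i=1$ deleted.*

**Proof:** Each class contains zero and is closed under positive multiples. A $P$-average is therefore the same as a sum $\sum g_i$ of members of the class with $\sup_i\sup_Z|g_i|/p_i<\infty$.

(a) Take continuous functions $F_N\downarrow F$, and put $g^0=h^0=F_0/2$. Suppose continuous $g^{N-1}$ and $h^{N-1}$ have been defined. Choose disjoint finite sets $A_N,B_N\subset X$, containing their predecessors, with the following property. Every $x$ is within $1/N$ of some $x'\in A_N$ with
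$$\sup_\lambda|g^{N-1}(x',\lambda)-g^{N-1}(x,\lambda)|<1/N,$$
and the same holds for $B_N$ and $h^{N-1}$. This is possible by uniform continuity, since $X$ has no isolated points.

Let $\theta_N:X\to[0,1]$ be continuous, equal to $0$ on $A_N$ and to $1$ on $B_N$. Put
$$g^N=g^{N-1}-\theta_N(F_{N-1}-F_N),\qquad h^N=h^{N-1}-(1-\theta_N)(F_{N-1}-F_N).$$
These functions decrease to objectives $g$ and $h$ with $g+h=F$. For $x$ and $x'$ as above, $g(x',\cdot)=g^{N-1}(x',\cdot)$ is continuous and exceeds $g(x,\cdot)-1/N$. So $g$ is secure, and likewise $h$. Apply Lemma 1(b).

(b) Suppose $F=\sum g_i$, with $g_i$ upper admissible and $|g_i|\le Cp_i/2$. Since $F-g_i$ is u.s.c., it cannot offset a fall in $g_i$; that is, $j_{g_i}\le j_F$. Hence
$$J_{g_i}=j_{g_i}\le\min\{Cp_i,\ j_F\}.\tag{2}$$
Since $\sum(g_i)_*$ is an l.s.c. minorant of $F$, we also have $J_F\le\sum J_{g_i}$. This proves (1).

Conversely, assume (1) and put $c_i=Cp_i$. The function $\Phi(t)=\sum_{i\ge1}\min\{c_i,t\}$ is continuous, strictly increasing on $[0,c_1]$, and constant afterwards. Define $\tau:Z\to[0,c_1]$ by $\Phi(\tau)=J_F$. Then $\tau$ is u.s.c., and $\tau\le j_F$ by (1). Lemma 2 applies with $\omega_i=\min\{c_i,\tau\}$ and $L=F_*$.

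(c) If $F$ has no spikes, the preceding choice satisfies $L+\omega_i\le F=F^\circ$, so the last assertion of Lemma 2 applies.

In the other case, define $\tau:Z\to[0,c_2]$ by $\sum_{i\ge2}\min\{c_i,\tau\}=J_F$. Again $\tau$ is u.s.c. and $\tau\le j_F$. Put $\omega_i=\min\{c_i,\tau\}$ for all $i\ge1$. Then $\omega_1=\tau$, so $L=F_*-\tau$ is l.s.c. Also $L+\omega_i\le F_*\le F^\circ$, and Lemma 2 applies once more. Q.E.D.

Parts (a) and (b) show that risk reverses the roles of the two halves of admissibility. Without risk, a lower admissible objective already obeys the maximum theorem (Ausubel and Deneckere, 1990, Theorem 2), and it satisfies Leininger's graph-continuity. With two states, those hypotheses place no restriction on $F$ beyond upper semicontinuity. It is the upper half that continues to restrict $F$.

To count states, let $\nu(F)$ be the least number of admissible objectives whose sum, or equivalently whose average, is $F$. Let $\kappa(F)$ be the least $\kappa\ge1$ with $J_F\le\kappa j_F$. Either may be infinite.

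**Corollary 1:** *For every objective $F$,*
$$\lceil\kappa(F)\rceil\le\nu(F)\le\lceil\kappa(F)\rceil+1.$$
*If $F$ has no spikes, then $\nu(F)=\lceil\kappa(F)\rceil$.*

**Proof:** With $n\ge2$ states and $C$ large, (1) reads $J_F\le nj_F$, and Theorem 1 applies. The case of one state is Lemma 1. Q.E.D.

Both bounds are attained for every $\kappa\ge1$, even by objectives with identical jumps. Let $X=\Lambda=[0,1]$, and let $D$ consist of $z_0=(0,0)$ and the points $z_k=(0,1/k)$, $k\ge1$. Put $F=F'=\kappa$ on $D$. Off $D$, put
$$F(x,\lambda)=\frac{(\kappa-1)x}{x+\lambda},\qquad F'=\kappa-(\kappa-F)\sin^2(1/r),$$
where $r$ is the Euclidean distance to $D$.

Both functions are u.s.c., and continuous off $D$. Both have $j=J=\kappa$ at $z_k$ for $k\ge1$, and $j=1$, $J=\kappa$ at $z_0$. Since $F'$ has no spikes, $\nu(F')=\lceil\kappa\rceil$.

Suppose now that $F=g_1+\dots+g_n$ with each $g_i$ admissible. By (2), $J_{g_i}(z_0)\le1$, so $\limsup_kJ_{g_i}(z_k)\le1$. Lower admissibility of $g_1$ gives a sequence outside $D$, converging to $z_k$, along which $g_1\to g_1(z_k)$. Along it $F\to0$, so the other summands must supply the whole fall:
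$$\kappa\le\sum_{i\ge2}J_{g_i}(z_k).$$
Letting $k\to\infty$ gives $\kappa\le n-1$. Thus $\nu(F)=\lceil\kappa\rceil+1$.

We do not determine which of the two values $\nu$ takes for a general objective with spikes. The example shows that $j_F$ and $J_F$ alone cannot decide this. With infinitely many states, however, the extra state can often be absorbed into the constant.

**Corollary 2:** *Let $P$ be discrete with infinitely many atoms and $\inf_i p_{i+1}/p_i>0$. Then an objective $F$ is a $P$-average of admissible objectives if and only if (1) holds for some $C$.*

*In particular, for $\delta\in(0,1)$, one can write $F=\sum_{t\ge0}\delta^tf_t$ with uniformly bounded admissible $f_t$ if and only if, for some $C>0$,*
$$J_F\le j_F\,\frac{\log(C/j_F)}{\log(1/\delta)},$$
*where the right side is read as zero when $j_F=0$.*

**Proof:** If $p_{i+1}\ge\beta p_i$ for all $i$, then (1) with constant $C$ implies (1) with constant $C/\beta$ and the first term deleted.

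For the second assertion, let $0<u\le C$ and $\alpha=\log(C/u)/\log(1/\delta)$. Exactly $\lfloor\alpha\rfloor+1$ indices $t$ satisfy $C\delta^t\ge u$, so
$$u\alpha\le\sum_{t\ge0}\min\{C\delta^t,u\}\le u\Big(\alpha+1+\frac1{1-\delta}\Big).$$
We may assume $C\ge\sup j_F$, and the additive constant is absorbed by enlarging $C$. Q.E.D.

When the distribution is not discrete, no restriction remains.

**Theorem 2:** *If $P$ is not discrete, every objective is a $P$-average of admissible objectives.*

**Proof:** Adding a constant, assume $F\ge0$. Let $E\subset\mathbb R$ be closed, nowhere dense and $1$-periodic, with measure $1/2$ in each period. For $t\in[0,1]$, put
$$H(x,\lambda,t)=2F(x,\lambda)\,\mathbf 1_E(x_1+t),$$
where $x_1$ is the first coordinate of $x$. Then $F=\int_0^1H\,dt$.

Regard $H$ as an objective with parameter $(\lambda,t)$. It is nonnegative, and for each parameter it vanishes on a dense set of choices. Hence $\underline H=H_*=0$. By Corollary 1, $H=(H_1+H_2)/2$ with $H_1$ and $H_2$ admissible. They remain admissible when $t$ is held fixed.

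Let $p_0>0$ be the mass of the complement of the atoms of $P$. On this complement there is a Borel map $s\mapsto(t(s),i(s))$ carrying $P/p_0$ to the uniform distribution on $[0,1]\times\{1,2\}$. Put $f_s=H_{i(s)}(\cdot,\cdot,t(s))/p_0$ there, and $f_s=0$ at the atoms. Q.E.D.

## 3. A Version of the Theorem that Survives Risk.

Inequality (1) implies that $F$ is jointly continuous wherever it is continuous in the choice. This yields a maximum theorem whose only condition on $F$ concerns the single section $F(\cdot,\lambda)$. From now on, $M$ and $m$ denote the value and the maximizers of $F$.

**Theorem 3:** *(a) Let $F$ be a $P$-average of upper admissible objectives $f_s$, and let $\lambda\in\Lambda$. Suppose that one of the following holds:*

- *(i) $P$ is discrete;*
- *(ii) every $f_s(\cdot,\lambda)$ is quasiconcave;*
- *(iii) $d=1$ and every $f_s(\cdot,\lambda)$ has one-sided limits everywhere.*

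*Then*
$$\liminf_{\lambda'\to\lambda}M(\lambda')\ge\max_xF^\circ(x,\lambda).\tag{3}$$
*If some maximizer of $F(\cdot,\lambda)$ is not a spike, then $M$ is continuous and $m$ is u.h.c. at $\lambda$.*

*(b) Let $\varphi$ be any bounded u.s.c. function on $X$, and let $\lambda$ be a nonisolated point of $\Lambda$. There is an average $F$ of two admissible objectives such that $F(\cdot,\lambda)=\varphi$ and (3) holds with equality.*

**Proof:** (a) We first show that $F$ is continuous at $z=(x,\lambda)$ whenever $x$ is interior and $j_F(z)=0$. In case (i) this follows from (1), whose necessity holds also for a single atom.

In the other cases, let $A_nf$ be the mean of $f(\cdot,\lambda)$ over the ball of radius $1/n$ about $x$. We claim that
$$e(s):=f_s(z)-\limsup_nA_nf_s\ \ge\ \tfrac12\,j_{f_s}(z).$$
In case (iii), $A_nf_s$ tends to the mean of the two one-sided limits. The smaller limit is $\underline{f_s}(z)$, and the larger is at most $f_s(z)$.

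In case (ii), take $y>\underline{f_s}(z)$. The point $x$ is not interior to the convex set $\{f_s(\cdot,\lambda)\ge y\}$. That set therefore misses an open half-space whose boundary contains $x$. Thus $f_s(\cdot,\lambda)<y$ on half of each ball, while $f_s(\cdot,\lambda)\le f_s(z)+o(1)$ on the other half. Letting $y\downarrow\underline{f_s}(z)$ proves the claim.

By Fubini's theorem and Fatou's lemma,
$$\int e\,dP\le F(z)-\lim_nA_nF=0.$$
Hence $J_{f_s}(z)=j_{f_s}(z)=0$ for almost every $s$. By bounded convergence, $F$ is continuous at $z$.

Now let $y<\max_xF^\circ(x,\lambda)$. Then $F(\cdot,\lambda)>y$ on a nonempty open set, which contains an interior continuity point $x'$ of $F(\cdot,\lambda)$. Since $F$ is jointly continuous at $(x',\lambda)$, we have $M(\lambda')\ge F(x',\lambda')>y$ for $\lambda'$ near $\lambda$. This proves (3).

If some maximizer is not a spike, the right side of (3) is $M(\lambda)$. Since $F$ is u.s.c. and $X$ is compact, $M$ is u.s.c., and so it is continuous at $\lambda$. If $\lambda_n\to\lambda$, $x_n\in m(\lambda_n)$ and $x_n\to x$, then $F(x,\lambda)\ge\lim M(\lambda_n)=M(\lambda)$. By compactness, $m$ is u.h.c. at $\lambda$.

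(b) Put $F(\cdot,\lambda)=\varphi$, and $F(\cdot,\lambda')=\varphi^\circ$ for $\lambda'\ne\lambda$. Then $F$ is u.s.c. and $\underline\varphi\le F\le\varphi$, so $\underline F=F_*=\underline\varphi$. By Corollary 1, two states suffice. Finally, $M(\lambda')=\max\varphi^\circ$ for all $\lambda'\ne\lambda$. Q.E.D.

Thus, under discrete risk with at least two states, a section $\varphi$ guarantees continuity of the value at a nonisolated parameter exactly when it has a maximizer that is not a spike.

Two further remarks show the limits of the theorem. First, conditions (i)–(iii) cannot simply be dropped. By Theorem 2, the indicator of $X\times\{\lambda\}$ is an average of admissible objectives. It is constant in the choice, yet its value jumps at any nonisolated $\lambda$.

Second, once spikes are allowed, every bounded u.s.c. function $M$ on $\Lambda$ is the value of a two-state problem. Fix $x_0\in X$, and put $F(x_0,\lambda)=M(\lambda)$ and $F(x,\lambda)=\inf M$ for $x\ne x_0$. Then $\underline F=F_*=\inf M$, so Corollary 1 applies.

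## 4. Conclusion.

We close with a setting in which the risk is created by an opponent. Consider a two-person game on $[0,1]^2$ in which each payoff is admissible, with the player's own action as the choice and the opponent's as the parameter. Best replies to pure actions are then u.h.c., and best replies to mixed actions exist. One might expect a mixed equilibrium, at least an approximate one.

Carmona (2005) observed that the game of Sion and Wolfe (1957) is payoff secure and has no mixed equilibrium. Its payoffs are not u.s.c., however, so it does not settle the question.

**Theorem 4:** *There is a two-person game on $[0,1]^2$, with secure and admissible payoffs, that has no mixed $\epsilon$-equilibrium for some $\epsilon>0$.*

**Proof:** *Step 1: A game with u.s.c. payoffs.* Let $B$ be the closed unit ball of $\ell^2$. By Benyamini and Sternfeld (1983), there are a map $T:B\to B$, Lipschitz in norm with some constant $\beta$, and a number $\eta>0$ such that $\|Tu-u\|\ge\eta$ for all $u\in B$.

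We use the familiar translation of a fixed point problem into an imitation game (see McLennan and Tourky, 2010). Give $B$ its weak topology, which is compact and metrizable. The players choose $u,w\in B$ and receive
$$v_1=-\|u-w\|^2,\qquad v_2^0=-\|w-Tu\|^2-R\|u\|^2,$$
where $R>0$ will be large. The function $v_1$ is u.s.c. Let $v_2$ be the u.s.c. envelope of $v_2^0$.

Suppose $(u_n,w_n)\to(u,w)$ weakly, and pass to a subsequence along which $\|u_n-u\|\to r$. Then $\|u_n\|^2\to\|u\|^2+r^2$, and
$$\|w_n-Tu_n\|^2\ge\|w_n-Tu\|^2-4\beta\|u_n-u\|.$$
Since the norm is weakly l.s.c.,
$$0\le v_2-v_2^0\le\max_r\,(4\beta r-Rr^2)=4\beta^2/R.$$

An $\epsilon$-equilibrium of $(v_1,v_2)$ is therefore an $\epsilon'$-equilibrium of $(v_1,v_2^0)$, where $\epsilon'=\epsilon+4\beta^2/R$. Let $u$ and $w$ be its independent random actions, and let $\bar w=\mathbb Ew$. The deviations to $\bar w$ and to $\mathbb ETu$ give
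$$\mathbb E\|u-\bar w\|^2\le\epsilon',\qquad\mathbb E\|w-\mathbb ETu\|^2\le\epsilon'.$$
Consequently,
$$\eta\le\|\bar w-\mathbb ETu\|+\|\mathbb ETu-T\bar w\|\le(1+\beta)\sqrt{\epsilon'}.$$
This is impossible when $R$ is large and $\epsilon$ is small.

Rescale the payoffs to $[0,1]$, and pull them back by a continuous surjection from the Cantor set $\mathcal C$ onto $B$. We obtain u.s.c. payoffs $v_1,v_2:\mathcal C^2\to[0,1]$ with no $\epsilon_0$-equilibrium, for some $\epsilon_0\in(0,1)$.

*Step 2: Making the payoffs admissible.* The space
$$\mathcal C\times\{1,2,\dots,\infty\}\times\{\pm1\}\times\{\pm1\}$$
is compact, metrizable, perfect and totally disconnected. Identify it with the middle-thirds set $E\subset[0,1]$. A point $(a,k,e,c)\in E$ consists of an action, an index, a guess and a coin. Call it *honest* if $k=\infty$, and call every other point of $[0,1]$ *dishonest*. Extend the coin to a continuous function $c:[0,1]\to[-1,1]$.

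Put $v(a,y)=v_1(a,a(y))$ for $y\in E$, and $v(a,y)=0$ otherwise. This function is u.s.c. on $\mathcal C\times[0,1]$. Take continuous functions $v^k\downarrow v$ with values in $[0,1]$, and define
$$g_1(x,y)=\begin{cases}v(a,y),&x=(a,\infty,e,c),\\ v^k(a,y)-8\max\{0,-e\,c(y)\},&x=(a,k,e,c),\ k<\infty,\\ -8,&x\notin E.\end{cases}$$
Define $g_2$ symmetrically. The payoffs of the new game are
$$g_1(x,y)+20\,c(x)c(y)\qquad\text{and}\qquad g_2(x,y)-20\,c(x)c(y).$$

The function $g_1$ is u.s.c., because $E$ is closed, $g_1\ge-8$ and $v^k\downarrow v$. Since $E$ is nowhere dense, $\underline{g_1}=(g_1)_*=-8$.

If $x$ is dishonest, $g_1(x,\cdot)$ is continuous. If $x$ is honest, a nearby point with a large finite index secures its payoff against $y$, provided that its guess satisfies $e\,c(y)\ge0$. So that both guesses are available near every honest point, we identify $(a,\infty,1,c)$ with $(a,\infty,-1,c)$ before embedding the space as $E$. The quotient is still compact, metrizable, perfect and totally disconnected. No payoff depends on the guess at an honest point, so the definitions and the properties above are unaffected.

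Thus $g_1$ is secure and has $j=J$, and the same holds for $g_2$. Adding a continuous function preserves both properties. By Lemma 1, the payoffs are admissible.

*Step 3: Transferring equilibria.* Suppose the new game has an $\epsilon$-equilibrium with $\epsilon\le1$, and let $\bar c_1,\bar c_2$ be the mean coins. Honest points give $g_i\ge0$. A player can replace any point by a lottery over honest points with the same mean coin, which leaves the expected coin term unchanged. Hence each player plays outside $E$ with probability at most $1/8$.

Deviations to honest points with the best coin give
$$20|\bar c_2|\le1+20\bar c_1\bar c_2+\epsilon,\qquad20|\bar c_1|\le1-20\bar c_1\bar c_2+\epsilon.$$
Adding, we find $|\bar c_1|+|\bar c_2|\le1/5$. For either guess $e$, it follows that
$$\mathbb E\max\{0,-e\,c(y)\}=\tfrac12\big(\mathbb E|c(y)|-e\,\bar c_2\big)\ge\tfrac12\Big(\tfrac78-\tfrac15\Big)>\tfrac14.$$
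Every dishonest point therefore gives $\mathbb Eg_1\le-1$, and similarly for player 2. By the same replacement, each player is dishonest with probability at most $\epsilon$.

Let $\sigma_i$ be the distribution of player $i$'s action $a$, with a fixed action assigned to dishonest points. Then $\mathbb Eg_1\le v_1(\sigma_1,\sigma_2)+2\epsilon$. An honest deviation to an action $a$, with unchanged mean coin, gives $\mathbb Eg_1\ge v_1(a,\sigma_2)-\epsilon$. Hence
$$v_1(a,\sigma_2)\le v_1(\sigma_1,\sigma_2)+4\epsilon\quad\text{for every }a,$$
and likewise for player 2. For $\epsilon=\epsilon_0/4$, this contradicts Step 1. Q.E.D.

Step 2 uses nothing about the original game except compact metric action spaces and bounded u.s.c. payoffs. The players' incentives produce a nearly fair coin, and that coin makes the admissible game behave like the arbitrary u.s.c. game from which it was built. An existence theorem for mixed equilibria therefore needs hypotheses beyond the continuity of completed graphs.

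## References

Ausubel, L. and R. Deneckere (1990), "A Generalized Theorem of the Maximum," Discussion Paper No. 899, Northwestern University. Published in *Economic Theory*, 3 (1993), 99–107.

Benyamini, Y. and Y. Sternfeld (1983), "Spheres in Infinite-Dimensional Normed Spaces are Lipschitz Contractible," *Proceedings of the American Mathematical Society*, 88, 439–445.

Berge, C. (1963), *Topological Spaces*, Oliver and Boyd, Edinburgh.

Carmona, G. (2005), "On the Existence of Equilibria in Discontinuous Games: Three Counterexamples," *International Journal of Game Theory*, 33, 181–187.

Cotrina, J., R. Fierro and R. López (2026), "Sequential Stability of the Value Function and the Solution Mapping in Berge's Maximum Theorem via Variational Convergence," arXiv:2608.25789.

Feinberg, E., P. Kasyanov and J. Royset (2022), "Epi-Convergence of Expectation Functions under Varying Measures and Integrands," arXiv:2208.03805.

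Leininger, W. (1984), "A Generalization of the 'Maximum Theorem'," *Economics Letters*, 15, 309–313.

Maliszewski, A. (1994–95), "On the Sums of Darboux Upper Semicontinuous Quasi-Continuous Functions," *Real Analysis Exchange*, 20, 244–249.

McLennan, A. and R. Tourky (2010), "Imitation Games and Computation," *Games and Economic Behavior*, 70, 4–11.

Reny, P. (1999), "On the Existence of Pure and Mixed Strategy Nash Equilibria in Discontinuous Games," *Econometrica*, 67, 1029–1056.

Rockafellar, R.T. and R. Wets (1998), *Variational Analysis*, Springer, Berlin.

Sion, M. and P. Wolfe (1957), "On a Game without a Value," in *Contributions to the Theory of Games III*, Princeton University Press, 299–306.

Tian, G. and J. Zhou (1995), "Transfer Continuities, Generalizations of the Weierstrass and Maximum Theorems: A Full Characterization," *Journal of Mathematical Economics*, 24, 281–303.

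Tong, H. (1952), "Some Characterizations of Normal and Perfectly Normal Spaces," *Duke Mathematical Journal*, 19, 289–292.
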